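# Tie Training in Deep Networks: Traps, Erasure, and Oracle Equivalence via Graded Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization learns spurious features. Tie training counters this by adding randomly labelled pairs of equal utility, but its guarantees have been limited to log-linear policies. We prove a guarantee for smooth neural networks of any depth and width, trained by stochastic gradient descent (SGD) on the unmodified DPO loss with ordinary weight decay. We first show that ties of a fixed contrast can trap a network in spurious reliance, however many are added. We then introduce *graded ties*, whose contrast is spread over logarithmically many scales. With at most $\kappa\log\kappa$ graded ties per strict pair, SGD drives the weights that read the spurious features to $O(\kappa^{-1/2})$, from any initialization and for any preference distribution. The remaining weights then follow an oracle trained with the spurious features deleted, so the network inherits the oracle's loss under every spurious shift. Neither the rate nor the logarithmic spread can be improved in general.

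## 1 Introduction

Reward learning and Direct Preference Optimization (DPO; Rafailov et al., 2023) fit a model to comparisons between responses. Winning responses often share attributes such as length or agreement with the user (Singhal et al., 2023; Sharma et al., 2023). A model that rewards these attributes can pursue the wrong goal once they stop tracking quality (Langosco et al., 2022).

Moya et al. (2026a) proposed a remedy that changes only the data. They add *ties*: pairs with the same causal features, different spurious features, and a random label. They prove that ties shrink the spurious weights of a log-linear policy in a linearized regime. For neural networks their evidence is experimental.

A theory for networks must do more than show that the tie loss becomes small. A constant network has minimal tie loss. So does a network that reads the spurious features but cancels their effect on the ties. The objective is also nonconvex, so its minimizers need not describe training. The question is whether SGD removes the spurious weights while continuing to learn from the causal features. Our contributions are:

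*(i)* We identify two failures. Strict training can reduce every architecture to chance under a spurious shift (Proposition 4.1). Ties of fixed contrast can create a trap that more ties do not remove (Proposition 4.2).

*(ii)* We introduce graded ties and prove an inequality that holds at every parameter of every smooth network (Theorem 6.2). It implies that every stationary point has small spurious weights and is nearly stationary for the oracle.

*(iii)* We prove that SGD with graded ties erases the spurious weights and then follows oracle training (Theorem 6.4). The original fixed-contrast ties do the same if the input layer starts small. As an application, tie-trained two-layer networks approach the best loss attainable from causal features, under all spurious shifts at once (Corollary 6.6).

We keep the feature decomposition of Moya et al. (2026a) and drop both the log-linear model and the local regime. We assume no model of the annotator and no bound on the spurious correlation.

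## 2 Related Work

**Ties in preference optimization.** Liu et al. (2025) use neutral pairs in reward modelling. After Moya et al. (2026a), Moya et al. (2026b) analyzed tie selection to first order for log-linear policies, and Yamamoto and Kawahara (2026) identified and relabelled ties automatically. These works do not analyze the training of a network. LaBonte and Muthukumar (2026) prove that SGD on a two-layer ReLU network prioritizes a spurious feature in an XOR model.

**Invariance from augmentation.** Augmentation is known to produce invariance in linear models (Lyle et al., 2020), deep linear networks (Duan and Montúfar, 2025), and ensembles (Gerken and Kessel, 2024). Yang et al. (2023) analyze a two-layer network with consistency imposed on its hidden layer. For general nonlinear networks, Nordenfors and Flinth (2025) note that the equivariant parameters may be unstable under augmented training. They make these parameters attracting through a large explicit penalty on the remaining ones. Our optimizer never uses the decomposition.

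**Low-dimensional first layers.** The closest dynamical result is that of Mousavi-Hosseini et al. (2023). They train the first layer of a two-layer network on Gaussian inputs, so the irrelevant coordinates are independent of the label. They show that the irrelevant weights vanish when the weight decay exceeds a threshold. Like them, and like Nordenfors and Flinth, we use the norm of the unwanted weights as a Lyapunov function. Here the unwanted features may predict the label perfectly, all layers train, and any positive weight decay suffices. Our key identity is the telescoping behind Frullani's integral. Geometrically spaced noise levels (Song and Ermon, 2019) and interpolated inputs (Zhang et al., 2018) have been used for other purposes.

## 3 Preliminaries

### 3.1 Preference Learning Setup

**Features.** A prompt–response pair has features $\phi\in\mathbb R^d$ with $\|\phi\|\le1$. Let $\Pi$ be the orthogonal projection onto the spurious subspace, of dimension $d_s\ge1$. We write $\phi=c+s$, where $s=\Pi\phi$ is spurious and $c$ is causal. Parameter matrices carry the Frobenius norm.

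**Preference data.** Strict pairs $(\phi_w,\phi_l)$ follow an arbitrary distribution $P$, which may be a finite dataset. Let $\bar P$ be the law of a uniformly chosen member of the pair. A *spurious shift* is any distribution $Q$ of pairs in the unit ball under which $(c_w,c_l)$ has the same law as under $P$.

### 3.2 Network Policy

The reward is
$$r_\theta(\phi)=f(W\phi,v),\qquad \theta=(W,v),$$
where $W\in\mathbb R^{m\times d}$ is the input layer and $f$ is the rest of the network. For the policy $\pi_\theta\propto\pi_{\rm ref}\exp(r_\theta/\beta)$, the DPO loss is
$$L_P(\theta)=\mathbb E_P\,\ell\big(r_\theta(\phi_w)-r_\theta(\phi_l)\big),\qquad \ell(z)=\log(1+e^{-z}).$$

**Assumption 3.1 (Smoothness).** The function $f$ is $C^3$. It and its first three derivatives are bounded in operator norm by some $M\ge1$.

Every smooth architecture satisfies this once its arguments are smoothly clipped outside a ball. We split the parameters orthogonally as $\theta=(u,A)$, where
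$$A=W\Pi,\qquad u=(W(I-\Pi),v),\qquad a=\|A\|.$$
The *spurious weights* $A$ are the network's only access to $s$.

### 3.3 Ties and Mixed Training

A *tie source* is a law of $(c,\xi,\xi')$, with $c$ causal and $\xi,\xi'$ spurious. The tie of *contrast* $\rho\in(0,1]$ is the pair $(c+\rho\xi,\,c+\rho\xi')$, labelled by a fair coin.

**Assumption 3.2 (Coverage).** For some $K\ge1$, the source is of one of two kinds.

- *Isotropic:* $\xi,\xi'\sim\mathcal N(0,\Pi)$ and $c$ are independent, and $\|c\|\le1$. The causal marginal of $\bar P$ is at most $K$ times the law of $c$. We set $B=d_s$.
- *Anchored:* $\xi'=0$ and $\|c+\xi\|\le1$, and $\bar P$ is at most $K$ times the law of $c+\xi$. We set $B=1$.

Isotropic ties are the Gaussian ties of Moya et al. (2026a). An anchored tie compares a plain response with a padded version of it. Ties built from the training responses have $K=1$.

Let $\nu$ be a finite measure on $(0,1]$, whose mass $|\nu|$ is the number of ties per strict pair. Each step draws a strict pair with probability $\alpha=1/(1+|\nu|)$, and otherwise a tie with independent contrast $\rho\sim\nu/|\nu|$. If $g_n$ is the DPO gradient on this one pair, the update is
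$$\theta_{n+1}=(1-h\lambda)\theta_n-\eta g_n,\qquad h=\alpha\eta,\qquad 0<\lambda\le1. \tag{1}$$

A tie with margin $z$ has expected loss $\log2+\psi(z)$, where $\psi(z)=\log\cosh(z/2)$. Put
$$\Delta_\rho=r_\theta(c+\rho\xi)-r_\theta(c+\rho\xi'),\qquad q(\rho)=\mathbb E\,\psi(\Delta_\rho).$$
The mean step in (1) is then $-h\nabla F$, where
$$F(\theta)=L_P(\theta)+T(\theta)+\tfrac\lambda2\|\theta\|^2,\qquad T(\theta)=\int q\,d\nu .$$

Throughout, $C$ denotes constants that depend only on $M,K,\lambda$ and may change from line to line.

## 4 Spurious Learning in Networks

### 4.1 Strict Training

**Proposition 4.1 (Every architecture can fail).** Let $U$ be a linear isometry from the causal into the spurious subspace, and suppose $s=Uc$ under $P$. Let $Q$ be the spurious shift with $s=-Uc$. Without ties, and with $h\lambda<1$, we have $L_Q(\theta_n)\to\log2$ for every $f$ and every initialization.

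*Proof.* Each loss gradient in $W$ is a sum of terms $y(c+Uc)^\top$. These annihilate every deployment input $c'-Uc'$. Hence $W_n(c'-Uc')=(1-h\lambda)^nW_0(c'-Uc')$, and all deployment margins tend to zero uniformly. ∎

### 4.2 Ties of Fixed Contrast

The original construction has *fixed contrast*, $\nu=\kappa\delta_1$. For a linear reward these ties give a convex penalty. For a nonlinear reward they can protect the spurious weights.

**Proposition 4.2 (Ties can create a trap).** Let $d=d_s=m=1$ and $r_w(s)=e^{-(ws)^2/2}$, with any $P$. Use isotropic ties of fixed contrast with any $\kappa\ge5000$. Gradient flow on $F$ from $w=10$ keeps $w>2$ forever. In particular, $r_w(0)-r_w(1)>1-e^{-2}$ at all times.

*Proof.* On $[-1,1]$ we have $z^2/9\le\psi(z)\le z^2/8$, and
$$\mathbb E\Delta_1^2=2\big[(1+2w^2)^{-1/2}-(1+w^2)^{-1}\big].$$
Thus $F(2)\ge0.029\kappa>0.018\kappa+52\ge F(10)$. The flow does not increase $F$, so it cannot reach $w=2$. ∎

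**Interpretation.** A large $w$ confines the dependence on $s$ to a narrow region that few ties visit. The tie loss therefore favors hiding the dependence over shrinking $w$.

## 5 Deployment Error and the Causal Oracle

Our benchmark is an *oracle* that deletes the spurious features and trains the same network. It runs gradient descent on
$$F_0(u)=L_P(u,0)+\tfrac\lambda2\|u\|^2 .$$

**Proposition 5.1 (Distance to the oracle controls deployment).** Let $\gamma=\|\theta-(\bar u,0)\|$. Then $|r_\theta(\phi)-r_{(\bar u,0)}(\phi)|\le M\gamma$ on the unit ball. For every spurious shift $Q$,
$$|L_Q(\theta)-L_P(\bar u,0)|\le2M\gamma .$$

*Proof.* The reward is $M$-Lipschitz in $\theta$, and $\ell$ is 1-Lipschitz. The reward at $(\bar u,0)$ depends only on $c$, so $L_Q(\bar u,0)=L_P(\bar u,0)$. ∎

The bound on rewards also covers content absent from training, and responses chosen by optimizing against the model.

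## 6 Graded Ties Erase Spurious Weights

### 6.1 Tie Construction

**Definition 6.1 (Graded ties).** Graded ties of strength $\kappa>1$ have
$$\nu(d\rho)=\kappa\,\frac{1-\rho}{\rho}\,d\rho\quad\text{on }[1/\kappa,1].$$

Thus $|\nu|\le\kappa\log\kappa$, and the dyadic ranges of contrast receive comparable numbers of ties.

To explain this choice, let $D$ differentiate along a rescaling of the spurious weights:
$$DG(\theta)=\langle\nabla_AG(\theta),A\rangle .$$
The margin $\Delta_\rho$ depends on $\rho$ and $A$ only through $\rho A$. Hence $Dq(\rho)=\rho q'(\rho)$, and integration by parts gives
$$DT=\kappa\int_{1/\kappa}^1q(\rho)\,d\rho-(\kappa-1)\,q(1/\kappa). \tag{2}$$
The first term is nonnegative for every $f$, and the second is negligible. Hiding fails because rescaling $A$ upward moves the dependence to a scale with at least as many ties.

### 6.2 The Objective

Let $H(\theta)=\int_0^1q(\rho)\,d\rho$, and let $e(\theta)=\nabla_uF(\theta)-\nabla F_0(u)$ be the departure from the oracle's gradient.

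**Theorem 6.2 (Radial inequality).** Under Assumptions 3.1 and 3.2, use graded ties with $\kappa\ge C$. Every $\theta$ satisfies
$$DF(\theta)\ \ge\ \frac\lambda2a^2+\frac\kappa4H-\frac C\kappa, \tag{3}$$
$$\|e(\theta)\|\ \le\ Ca\big(1+\kappa\sqrt H\big). \tag{4}$$
For isotropic ties of fixed contrast with $\kappa\ge C$, both bounds hold with $H=q(1)$ whenever $a\le\kappa^{-1/4}/C$.

**Corollary 6.3 (No spurious traps).** Use graded ties with $\kappa\ge C$.

(i) Every stationary point of $F$ has $a\le C\kappa^{-1/2}$ and $\|\nabla F_0(u)\|\le C\kappa^{-1/2}$.

(ii) For every $(u,A)$ and every $t\in[0,1]$, we have $F(u,tA)\le F(u,A)+C(\log\kappa)/\kappa$.

Both results are proved in Appendix A. Since $F(u,0)=F_0(u)$, part (ii) joins every parameter to the oracle's landscape by a path with almost no ascent above its starting value.

### 6.3 Main Result

**Theorem 6.4 (Tie training matches the causal oracle).** Under Assumptions 3.1 and 3.2, run (1) from any $\theta_0$ with graded ties, $\kappa\ge C$, and $\eta\le1/(B\kappa^2)$. For steps $k\le n$, put
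$$t=h(n-k),\qquad \varepsilon=\kappa a_0^4e^{-\lambda hk}+\frac{1+t}{\kappa}.$$

**(i) Erasure.**
$$\mathbb E\,a_n^4\le a_0^4e^{-\lambda hn}+C\kappa^{-2}.$$
This remains true if, before each sample is drawn, $v$ is reset by an arbitrary rule that may depend on the past.

**(ii) Causal descent.**
$$\mathbb EF_0(u_n)+\frac h2\sum_{j=k}^{n-1}\mathbb E\|\nabla F_0(u_j)\|^2\le\mathbb EF_0(u_k)+C\varepsilon .$$

**(iii) Oracle tracking and deployment.** Let $\bar u_k=u_k$ and $\bar u_{j+1}=\bar u_j-h\nabla F_0(\bar u_j)$. Then
$$\mathbb E\|\theta_n-(\bar u_n,0)\|^2+\mathbb E\sup_Q|L_Q(\theta_n)-L_P(\bar u_n,0)|^2\le Ce^{Ct}\varepsilon,$$
where the supremum is over all spurious shifts.

**(iv) Fixed contrast.** Use isotropic ties of fixed contrast instead, with $a_0\le\kappa^{-1/2}$ and $k=0$. Then (i) and (iii) hold with the expectations restricted to an event of probability at least $1-C(1+t)/\kappa$.

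The proof is in Appendix B.

**Interpretation.** Part (i) reduces the spurious weights to size $\gamma$ in $\tilde O(B\gamma^{-6})$ steps. This holds even if an adversary controls the upper layers, subject to Assumption 3.1. After a burn-in with $e^{\lambda hk}\ge\kappa^2a_0^4$, we have $\varepsilon\le(2+t)/\kappa$. Part (ii) is then the descent inequality of oracle training, and part (iii) shows that the trajectories agree. So although ties form most of the data, their effect on the causal parameters vanishes. If $a_0\le\kappa^{-1/2}$, no burn-in is needed.

### 6.4 Matching the Oracle from a Standard Initialization

The burn-in can move $u$, so Theorem 6.4 compares with the oracle started at $u_k$. A *warm-up* allows comparison with the oracle started at $u_0$. It runs SGD on $W$ alone, with no strict pairs and no weight decay. It uses graded isotropic ties of strength $\kappa'$ with empty content ($c=0$), step size $\eta'=1/(d_s\kappa'^2)$, and $\lceil|\nu|/\eta'\rceil$ steps.

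**Proposition 6.5 (Warm-up).** Suppose $f(\cdot,v_0)$ is not constant on any line through the origin. The warm-up leaves $u$ unchanged, and its final value of $a$ tends to zero in probability as $\kappa'\to\infty$.

For large $\kappa'$, Theorem 6.4(iii) therefore applies with $k=0$ and $\varepsilon\le(2+t)/\kappa$, with high probability. Finite-horizon guarantees on the oracle's loss then transfer to tie training. Here is one instance. Let
$$L^\star=\inf_{g\text{ continuous}}\mathbb E_P\,\ell\big(g(c_w)-g(c_l)\big).$$

**Corollary 6.6 (Learning any causal utility).** Let $f=\sum_{j\le m}\omega_j\tanh(z_j+b_j)$, with $v=(\omega,b)$ and $\omega$ smoothly clipped outside the ball of radius 4. Initialize $W$ and $b$ with independent standard Gaussian entries, and set $\omega_j=1/m$. Fix any $P$, any source satisfying Assumption 3.2, and any $\gamma>0$. There are $m,\lambda,\kappa,\kappa',\eta,n$ such that the warm-up followed by $n$ steps of (1) with graded ties gives
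$$\sup_QL_Q(\theta_n)\le L^\star+\gamma$$
with probability at least $1-\gamma$.

This includes the distributions of Proposition 4.1. Both proofs are in Appendix C.

### 6.5 Sharpness

**Proposition 6.7.** Let $d=d_s=m=1$, write $w$ for $W$, and use anchored ties.

(i) For each $\kappa>1$ there is an instance with graded ties, $M=2$ and $K=\lambda=1$ in which every stationary point has $a\ge\kappa^{-1/2}/20$.

(ii) Let $\xi=\phi_w=\phi_l=1$, let $\nu$ be arbitrary, and put $\kappa_1=\nu([\frac12,1])$. Suppose gradient flow from $w=1$ reaches $w=\frac12$ for every $f$ with $M=1$. Then $|\nu|=\Omega(\kappa_1\log\kappa_1)$ as $\kappa_1\to\infty$.

Appendix D gives the proof. Part (ii) shows that the logarithmic overhead of graded ties is necessary for a guarantee over all networks.

## 7 Discussion

**On the model.** The spurious features must form a subspace at the input of a trainable layer, and the network must read them only through that layer. This excludes nonlinear mixing before $W$, and adapters on a frozen model that already reads $s$. Smoothness excludes ReLU. The proofs for anchored ties apply unchanged when $\phi$ is a matrix of token features with operator norm at most one. They therefore cover a smooth sequence model whose embedding matrix is $W$.

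**On the ties.** We assume exact ties that cover the training data. As in the log-linear theory, such ties reveal spurious directions, and a different algorithm could project them out. Our results show that ordinary DPO training does this without being told to. Approximate ties in networks remain open.

**On the constants.** The architecture enters only through $M$, which may be large for a deep network. The constants are polynomial in $M,K,1/\lambda$, except for graded isotropic ties, where they are exponential in $(M/\lambda)^2$. Only trajectory tracking has an error exponential in training time. Proposition 6.5 and Corollary 6.6 are qualitative. Without a warm-up or a small input layer, we do not control which oracle trajectory the network joins.

## 8 Conclusion

Tie training provably extends from log-linear policies to smooth networks of any depth. Fixed-contrast ties suffice when the input layer starts small, but can protect spurious weights that are already large. Spreading the contrast over scales removes this obstruction. SGD then erases the spurious weights and continues as if the spurious features had been deleted.

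## References

- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
- Duan, H., Montúfar, G. (2025). Understanding learning invariance in deep linear networks. arXiv:2506.13714.
- Gerken, J., Kessel, P. (2024). Emergent equivariance in deep ensembles. ICML.
- LaBonte, T., Muthukumar, V. (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Langosco, L., et al. (2022). Goal misgeneralization in deep reinforcement learning. ICML.
- Liu, T., et al. (2025). RRM: Robust reward model training mitigates reward hacking. ICLR.
- Lyle, C., et al. (2020). On the benefits of invariance in neural networks. arXiv:2005.00178.
- Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., Erdogdu, M. (2023). Neural networks efficiently learn low-dimensional representations with SGD. ICLR.
- Moya, C., Semendinger, A., Lin, G., Thornley, E. (2026a). Spurious correlation learning in preference optimization: Mechanisms, consequences, and mitigation via tie training. ICML.
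- Moya, C., Matlia, P., Thornley, E., Lin, G. (2026b). Selective tie learning. arXiv:2610.35787.
- Nordenfors, O., Flinth, A. (2025). Data augmentation and regularization for learning group equivariance. arXiv:2502.06547.
- Rafailov, R., et al. (2023). Direct preference optimization. NeurIPS.
- Sharma, M., et al. (2023). Towards understanding sycophancy in language models. arXiv:2310.13548.
- Singhal, P., et al. (2023). A long way to go: Investigating length correlations in RLHF. arXiv:2310.03716.
- Song, Y., Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. NeurIPS.
- Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.
- Yamamoto, T., Kawahara, D. (2026). Style-debiased DPO. arXiv:2609.16532.
- Yang, S., et al. (2023). Sample efficiency of data augmentation consistency regularization. AISTATS.
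- Zhang, H., et al. (2018). mixup: Beyond empirical risk minimization. ICLR.

## Appendix A. Proof of the Radial Inequality (Theorem 6.2)

We use four elementary bounds:
$$\psi(z)\le\frac{z^2}8,\qquad \psi'(z)^2\le\frac{\psi(z)}2,\qquad |4\psi'(z)-z|\le\frac{|z|^3}{12},\qquad z^2\le10M\psi(z)\ \text{ for }|z|\le2M .$$
The first three follow from $4\psi'(z)=2\tanh(z/2)$ and $0\le\psi''\le\frac14$. The last holds because $\psi(z)/z^2$ decreases in $|z|$ and $\psi(2M)\ge M\log\cosh1$.

Both sources satisfy $\mathbb E\|A(\xi-\xi')\|^2\le2a^2$ and $\mathbb E\|A\xi\|^6\le15a^6$. Assumption 3.1 justifies differentiation under all expectations. Steps 1–3 concern graded ties.

**Step 1 (Tie term).** Since $|\Delta_\rho|\le M\rho\|A(\xi-\xi')\|$, we have $q(\rho)\le M^2\rho^2a^2/4$. Applying this on $[0,1/\kappa]$ in (2) gives
$$DT\ge\kappa H-\frac{M^2a^2}{4\kappa}. \tag{5}$$

**Step 2 (Strict term).** For a response $\phi=c+s$, we have $Dr_\theta(\phi)=\langle\nabla_zf(W\phi,v),As\rangle$. Since $|\ell'|\le1$,
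$$|DL_P|\le2\,\mathbb E_{\bar P}|Dr_\theta(\phi)|.$$
We bound this derivative by the values of the tie margins. Let $\delta=\lambda/(8M)$.

*Anchored source.* Take $\xi=s$ and $g(\rho)=\Delta_\rho$, so that $g'(1)=Dr_\theta(\phi)$ and $|g''|\le Ma^2$. For independent $U_1,U_2$ uniform on $[0,1]$,
$$\frac1{\delta^2}\Big(\int_{1-\delta}^1g-\int_{1-2\delta}^{1-\delta}g\Big)=\mathbb E\,g'(1-\delta U_1-\delta U_2).$$
The right side is within $\delta Ma^2=\lambda a^2/8$ of $g'(1)$. By Cauchy–Schwarz, with $\Gamma=2\delta^{-3}$,
$$|Dr_\theta(\phi)|\le\frac{\lambda a^2}8+\Big(\Gamma\int_0^1\Delta_\rho^2\,d\rho\Big)^{1/2}. \tag{6}$$

*Isotropic source.* Let $G(x)=f(Wc+Ax,v)$. For $\rho\in[\delta/2,\delta]$, put $p(\tau)=\mathbb E\,G(\tau s+\rho\xi)$. Smoothness gives
$$|p'(1)-Dr_\theta(\phi)|\le M\rho\,\mathbb E\|A\xi\|\,\|As\|\le\lambda a^2/8 .$$
Let $Z=\langle s,\xi\rangle/\rho$, whose variance is $\mu=\|s\|^2/\rho^2\le4/\delta^2$. The Gaussian change of measure gives $p(\tau)=\mathbb E[G(\rho\xi)e^{\tau Z-\tau^2\mu/2}]$. Hence $p'(1)=\mathbb E[G(\rho\xi)V]$, where
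$$V=(Z-\mu)e^{Z-\mu/2},\qquad \mathbb EV=0,\qquad \mathbb EV^2=e^\mu(\mu^2+\mu)\le e^{3\mu}.$$
Since $\xi'$ is independent of $V$, we have $p'(1)=\mathbb E[\Delta_\rho V\mid c]$. Apply Cauchy–Schwarz and average over $\rho\in[\delta/2,\delta]$. This gives (6) with $\mathbb E[\Delta_\rho^2\mid c]$ in place of $\Delta_\rho^2$ and $\Gamma=(2/\delta)e^{12/\delta^2}$.

For either source, integrate (6) over $\bar P$. Jensen's inequality, coverage, and $\Delta_\rho^2\le10M\psi(\Delta_\rho)$ yield
$$|DL_P|\le\frac{\lambda a^2}4+2\sqrt{10MK\Gamma H}\le\frac{\lambda a^2}4+\frac{\kappa H}2+\frac{20MK\Gamma}\kappa. \tag{7}$$

**Step 3 (Combine).** We have $DF=\lambda a^2+DT+DL_P$. For $\kappa\ge M^2/\lambda$, the bounds (5) and (7) imply (3).

**Step 4 (Fixed contrast).** Let $J=\nabla G(0)$ and $S=\nabla^2G(0)$, which depend on $c$. Put
$$X=\langle J,\xi-\xi'\rangle,\qquad Y=\tfrac12\big(\xi^\top S\xi-\xi'^\top S\xi'\big).$$
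By symmetry $\mathbb E[XY]=0$. Let $N^2=\mathbb E(X^2+Y^2)=\mathbb E(2\|J\|^2+\|S\|_F^2)$.

Taylor's theorem and the sixth-moment bound give the following, each up to an error of $L^2$ norm at most $Ca^3$:
$$\Delta_1\approx X+Y,\qquad 4\psi'(\Delta_1)\approx X+Y,\qquad D\Delta_1\approx X+2Y .$$
Therefore $H=q(1)\le N^2/4+Ca^6$, and
$$\frac{4DT}\kappa\ge N^2-CNa^3-Ca^6\ge\frac{N^2}2-Ca^6 .$$
Taylor's theorem also gives $|Dr_\theta(\phi)|\le\|J\|+\|S\|_F+Ma^3/2$. By coverage,
$$|DL_P|\le CN+Ma^3\le\frac{\kappa N^2}{16}+\frac C\kappa+Ma^3 .$$
Together these give
$$DF\ge\lambda a^2+\frac{\kappa H}4-C\kappa a^6-Ma^3-\frac C\kappa .$$
For $a\le\kappa^{-1/4}/C'$ with $C'$ large, $C\kappa a^6+Ma^3\le\lambda a^2/2$. This proves (3).

**Step 5 (Causal gradient).** The Hessian of $L_P$ has norm at most $M^2+2M\le3M^2$. So the strict data contribute at most $3M^2a$ to $\|e(\theta)\|$. For ties,
$$\|\nabla_u\Delta_\rho\|\le M\rho\|A(\xi-\xi')\|. \tag{8}$$
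Using $\psi'^2\le\psi/2$ and Cauchy–Schwarz,
$$\|\nabla_uT\|\le Ma\int\rho\sqrt{q(\rho)}\,\nu(d\rho)\le\kappa Ma\sqrt H$$
for both choices of $\nu$. This proves (4). ∎

**Proof of Corollary 6.3.** At a stationary point, (3) gives $a^2\le C/\kappa$ and $H\le C/\kappa^2$. Then (4) bounds $\|\nabla F_0(u)\|=\|e(\theta)\|$, proving (i).

For (ii), note that (5) and $|DL_P|\le2Ma$ give $DF\ge-2Ma$. By (3), $DF\ge-C/\kappa$ everywhere, and $DF\ge0$ when $a\ge C\kappa^{-1/2}$. Substituting $x=\tau a$,
$$F(u,tA)-F(u,A)=-\int_t^1DF(u,\tau A)\frac{d\tau}\tau\le\int_0^{C\kappa^{-1/2}}\min\Big\{\frac C\kappa,2Mx\Big\}\frac{dx}x\le\frac{C\log\kappa}\kappa. \qquad∎$$

## Appendix B. Proof of the Main Result (Theorem 6.4)

Write $\mathbb E_j$ for expectation given the past at step $j$, and let $H_j=H(\theta_j)$ and $e_j=e(\theta_j)$. The gradient of $F_0$ is Lipschitz with constant $\Lambda=4M^2$. Since $h\le\kappa^{-2}$, we may assume $h\lambda\le1/50$ and $h\Lambda\le1$.

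**Step 1 (Gradient moments).** A strict gradient has norm at most $2M$. The $A$-component of a tie gradient has norm at most $M\rho(\|\xi\|+\|\xi'\|)$. Its $u$-component is bounded by (8). Also $\int\rho^p\,d\nu\le\kappa$ for $p\ge1$. Thus $\mathbb E_j\|\eta g_j^A\|^p\le Ch\eta^{p-1}\kappa B^{p/2}$ for $p=2,4$, and the choice of $\eta$ gives
$$\mathbb E_j\|\eta g_j^A\|^2\le\frac{Ch}\kappa,\qquad \mathbb E_j\|\eta g_j^A\|^4\le\frac{Ch}{\kappa^2},\qquad \mathbb E_j\|\eta g_j^u\|^2\le Ch\Big(\frac1\kappa+a_j^2\Big). \tag{9}$$

**Step 2 (Erasure).** Let $I=A_{j+1}-A_j=-h\lambda A_j-\eta g_j^A$. Then $\mathbb E_j\langle A_j,I\rangle=-hDF(\theta_j)$. Squaring the identity $a_{j+1}^2=a_j^2+2\langle A_j,I\rangle+\|I\|^2$ gives
$$\mathbb E_ja_{j+1}^4\le a_j^4-4ha_j^2DF(\theta_j)+10a_j^2\,\mathbb E_j\|I\|^2+2\,\mathbb E_j\|I\|^4 .$$
By (3) and (9), the right side is at most
$$\big(1-2h\lambda+20h^2\lambda^2+16h^4\lambda^4\big)a_j^4-h\kappa a_j^2H_j+\frac{Cha_j^2}\kappa+\frac{Ch}{\kappa^2}.$$
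Use $h\lambda\le1/50$ and $Ca_j^2/\kappa\le\lambda a_j^4/2+C'/\kappa^2$ to obtain
$$\mathbb E_ja_{j+1}^4\le(1-h\lambda)a_j^4-h\kappa a_j^2H_j+\frac{Ch}{\kappa^2}. \tag{10}$$
Iterating proves (i). The argument holds for any value of $v_j$ and never uses how $v$ is updated.

**Step 3 (Accumulated error).** Sum (10) over $k\le j<n$ and apply (i) at step $k$:
$$h\sum_j\mathbb E\big[\lambda a_j^4+\kappa a_j^2H_j\big]\le\mathbb Ea_k^4+\frac{Ct}{\kappa^2}\le\frac{C\varepsilon}\kappa .$$
Since $a^2\le\kappa a^4+1/\kappa$, it follows that $h\sum_j\mathbb Ea_j^2\le C\varepsilon$. Write the causal update as
$$u_{j+1}=u_j-h\nabla F_0(u_j)-he_j+\zeta_j,\qquad \mathbb E_j\zeta_j=0 .$$
By (4), $\|e_j\|^2\le C(a_j^2+\kappa^2a_j^2H_j)$. Together with (9), this gives
$$h\sum_j\mathbb E\|e_j\|^2+\sum_j\mathbb E\|\zeta_j\|^2\le C\varepsilon. \tag{11}$$

**Step 4 (Descent).** Put $p_j=\nabla F_0(u_j)$. Smoothness and $h\Lambda\le1$ give
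$$\begin{aligned}\mathbb E_jF_0(u_{j+1})&\le F_0(u_j)-h\langle p_j,p_j+e_j\rangle+\tfrac h2\|p_j+e_j\|^2+\tfrac\Lambda2\mathbb E_j\|\zeta_j\|^2\\&=F_0(u_j)-\tfrac h2\|p_j\|^2+\tfrac h2\|e_j\|^2+\tfrac\Lambda2\mathbb E_j\|\zeta_j\|^2 .\end{aligned}$$
Summing and using (11) proves (ii).

**Step 5 (Tracking).** Let
$$R=h\sum_{j=k}^{n-1}\|e_j\|+\max_{k\le i\le n}\Big\|\sum_{j=k}^{i-1}\zeta_j\Big\| .$$
Cauchy–Schwarz, Doob's inequality and (11) give $\mathbb ER^2\le C(1+t)\varepsilon$. For $k\le i\le n$,
$$\|u_i-\bar u_i\|\le R+h\Lambda\sum_{j=k}^{i-1}\|u_j-\bar u_j\| .$$
The discrete Grönwall inequality gives $\|u_n-\bar u_n\|\le e^{\Lambda t}R$. By (i), $\mathbb Ea_n^2\le\kappa\,\mathbb Ea_n^4+1/\kappa\le C\varepsilon$. Proposition 5.1 now proves (iii).

**Step 6 (Fixed contrast).** Let $a_\star=\kappa^{-1/4}/C$ be the radius in Theorem 6.2. For large $\kappa$, we have $a_0\le a_\star$. Consider an auxiliary run that resets $A$ to zero after any step that leaves $a>a_\star$. Its iterates satisfy (3) and (4), and a reset only lowers $a$. So Steps 1–5 apply to it.

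The two runs agree until the first reset, at a time $\tau$. Applying (10) to the original run stopped at $\tau$ gives
$$a_\star^4\Pr(\tau\le n)\le\mathbb Ea_{n\wedge\tau}^4\le a_0^4+Ct/\kappa^2 .$$
Hence $\Pr(\tau\le n)\le C(1+t)/\kappa$, and (iv) holds on the event $\{\tau>n\}$. ∎

## Appendix C. Warm-Up and Learning Guarantee

**Proof of Proposition 6.5.** Every warm-up input lies in the spurious subspace, so each gradient step on $W$ changes only $A$.

Put $h=\eta'/|\nu|$ and $n=\lceil1/h\rceil$, so that $1\le nh\le2$ for large $\kappa'$. The mean step is $-h\nabla_AT$. By (5) and the second-moment calculation in (9),
$$\mathbb E_ja_{j+1}^2\le\Big(1+\frac{Ch}{\kappa'}\Big)a_j^2-2h\kappa'H_j+\frac{Ch}{\kappa'}. \tag{12}$$
Thus $\mathbb Ea_j^2\le C(1+a_0^2)$ for all $j\le n$. Summing (12) shows that some deterministic $k<n$ has $\mathbb EH_k\le C(1+a_0^2)/\kappa'$.

The function $H$ is continuous in $A$ and does not depend on $\kappa'$. If $H=0$, then $f(\cdot,v_0)$ is constant on the range of $A$, which forces $A=0$. So $H$ has a positive minimum on each compact set avoiding zero. The second moments of $a_k$ are bounded, so $a_k\to0$ in probability. Finally, (12) gives $\mathbb E_ka_n^2\le C(a_k^2+1/\kappa')$. Hence $a_n\to0$ in probability. ∎

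**Proof of Corollary 6.6.** We use two classical facts. Finite sums of tanh units are uniformly dense in the continuous functions on a compact set (Cybenko, 1989). Also, let $\varphi_j$ be finitely many nonconstant affine functions, no two equal up to sign. Then the functions $\tanh\varphi_j$ and the constant 1 are linearly independent (Sussmann, 1992).

**Step 1 (Comparison weights).** Fix a finite tanh network on the causal subspace with loss below $L^\star+\gamma/4$. Take small disjoint neighborhoods of the hidden parameters of its units. With probability tending to one as $m\to\infty$, each contains the causal parameters of a fixed positive fraction of the initial units. Divide each output weight evenly among the corresponding units, and give the other units weight zero. This yields $\omega^\star$ with $\|\omega^\star\|=O(m^{-1/2})$, whose oracle loss at the initial hidden layer is below $L^\star+\gamma/2$.

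**Step 2 (Oracle flow).** Run the oracle's gradient flow with $\lambda=0$ for unit time, and let $L(t)$ be its loss. Since $L(0)\le\ell(-2)<3$, the parameters move by at most $\sqrt3$, and clipping is inactive. Let $\tilde L(t)$ be the loss of $\omega^\star$ with the hidden layer at time $t$. Since $\tanh$ is 1-Lipschitz, $\tilde L(t)\le\tilde L(0)+2\sqrt6\,\|\omega^\star\|$. Convexity in $\omega$ gives
$$\frac d{dt}\,\tfrac12\|\omega-\omega^\star\|^2\le\tilde L(t)-L(t).$$
Integrating, and using that $L(t)$ is nonincreasing, gives $L(1)\le L^\star+\gamma/2+O(m^{-1/2})$.

**Step 3 (Transfer).** Fix a large $m$, which fixes $M$. As $\lambda,h\to0$, the result of $n=\lceil1/h\rceil$ oracle steps converges to the flow at time one, uniformly over bounded initializations. Fix a small $\lambda$. Then take $\kappa$ large and $\eta=1/(B\kappa^2)$.

The $|b_j|$ are almost surely distinct and every $\omega_j$ is nonzero. Sussmann's result therefore gives the hypothesis of Proposition 6.5. Choose $\kappa'$ so that the warm-up ends with $a\le\kappa^{-1/2}$ with probability at least $1-\gamma/4$. On this event Theorem 6.4(iii) applies with $k=0$, $t\le2$ and $\varepsilon\le4/\kappa$. Markov's inequality completes the proof. ∎

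## Appendix D. Proof of Sharpness (Proposition 6.7)

**Part (i).** Take $f(z)=\kappa^{-1/2}\tanh z$, $(\phi_w,\phi_l)=(1,0)$, and $\xi\sim\bar P$. For $w\le0$, we have $L_P'<0$ and $T'\le0$, so $F'<0$. For $0\le w\le1$, we have $L_P'(w)\le-\kappa^{-1/2}/10$. The bound $|\psi'(z)|\le|z|/4$ gives $T'(w)\le w$. Therefore $F'(w)\le2w-\kappa^{-1/2}/10$, which is negative for $w<\kappa^{-1/2}/20$.

**Part (ii).** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $(\frac12,4)$. Put
$$\mu(x)=\int\chi(\rho/x)^2\,\nu(d\rho).$$
The map $\Psi(z)=\operatorname{sign}(z)\sqrt{\psi(z)}$ is a smooth diffeomorphism of $\mathbb R$. For a small absolute constant $c_0$ and every $0<x\le1$, the function
$$f_x(z)=\Psi^{-1}\big(c_0x^3\chi(z/x)\big)$$
satisfies Assumption 3.1 with $M=1$. For $w>0$, its objective is
$$F(w)=\log2+c_0^2x^6\mu(x/w)+\lambda w^2/2 .$$
By hypothesis $F(\frac12)\le F(1)$, so $\mu(x)\ge\mu(2x)-c_0^{-2}x^{-6}$. Since $\mu(\frac12)\ge\kappa_1$, iteration gives
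$$\mu(2^{-j})\ge\kappa_1-2c_0^{-2}\,64^j\qquad(j\ge1).$$
So $\mu(2^{-j})\ge\kappa_1/2$ for $\Omega(\log\kappa_1)$ values of $j$. Each $\rho$ contributes to at most three of these integrals. Hence $|\nu|=\Omega(\kappa_1\log\kappa_1)$. ∎
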